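# THE APPROXIMATION THRESHOLD OF MULTISTAGE STOCHASTIC MATROID SPANNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Pál, Ravi, and Sinha showed that boosted sampling gives a $k$-approximation for the $k$-stage version of a problem with budget-balanced, cross-monotone, 1-superstrict cost shares. We determine how far this can be improved for a basic problem of that kind: buying unit-cost elements of a matroid, at uniformly rising prices, so as to span a random set. Let $\rho_1=1$ and $\rho_{k+1}=1/(1-e^{-1/\rho_k})$, so that $\rho_2=e/(e-1)$ and $\rho_k=k/2+O(\log k)$. For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the $k$-stage problem within $\rho_k-\varepsilon$. This holds for explicitly given gammoids and scenario trees, with a sufficiently large constant inflation factor. Conversely, boosted sampling with a suitably randomized number of samples attains $\rho_k$ on every matroid in the black-box model. For fixed $k$ it runs in expected time polynomial in the input size and the inflation. We also find the exact two-stage threshold for each integer inflation factor $\sigma\ge2$, and the leading term $(1-1/\sigma)k/2$ of the threshold for large $k$.

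**Key words.** stochastic optimization, hardness of approximation, cost-sharing functions, matroids, branching processes

**AMS subject classifications.** 68Q17, 68W25, 90C15, 05B35

## 1. Introduction

A planner who learns about demand gradually, while prices rise, must decide in every period how much to commit. Many approximation algorithms for such problems pay up to a constant times the whole optimum in each period, so their guarantees deteriorate as the horizon grows. It is natural to ask how much of this deterioration is forced by the problem itself.

The boosted sampling framework of Gupta, Pál, Ravi, and Sinha [8] makes the question precise. Suppose a deterministic problem has an $\alpha$-approximation with respect to competitive, cross-monotone, $\beta$-superstrict cost shares. Their Theorem 4.3 then gives the ratio $\alpha\sum_{i<k}\beta^i$ for its $k$-stage version. Even in the ideal case $\alpha=\beta=1$ the ratio is $k$, and their paper ends by asking whether $o(k)$ is possible.

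In this paper, we study a problem that realizes the ideal case. In *matroid spanning*, the clients are elements of a matroid, every element has unit cost, and the purchased elements must span the clients. One example is buying linear measurements from a catalogue so that the measurements eventually requested can be computed from them. The deterministic problem is solved by taking a basis, so all of the difficulty comes from the stages.

The answer is the sequence

$$\rho_1=1,\qquad \rho_{k+1}=\frac1{1-e^{-1/\rho_k}},\tag{1.1}$$

which begins $1,\ 1.58,\ 2.13,\ 2.67$ and grows like $k/2$. Its reciprocal is the probability that a critical Poisson branching process has at least $k$ generations. We show that the ratio $\rho_k$ is attainable and that no smaller constant is, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under that assumption, no efficient algorithm can obtain an $o(k)$ ratio from the hypotheses of [8] alone, and the bound $k$ for $\alpha=\beta=1$ is within a factor of two of optimal.

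The recursion (1.1) enters the two proofs for different reasons. In the algorithm, it is the Poisson limit of percolation on the tree of samples. In the lower bound, it is the value of an optimal stopping problem. We superimpose many copies of the scenario tree, each with independent exponential capacities. A planner who can treat the copies separately buys each one when it is cheap, and pays $1/\rho_k$ per copy. A planner who must treat them together pays almost $1$ per copy. Our reduction makes the ability to separate the copies depend on solving an NP-hard problem.

Section 2 describes the model, and section 3 verifies that it has ideal cost shares. Section 4 gives the algorithm. Section 5 contains the hardness theorem, which is our main result, and section 6 extends it to a growing number of stages. Table 1.1 summarizes the bounds.

**Table 1.1.** *Bounds for stochastic matroid spanning. The algorithms are randomized, with running time polynomial in the input size $n$ and the total inflation. Hardness is NP-hardness, by a randomized reduction in the last row.*

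| Setting | Algorithm | Hardness | From [8] |
|---|---|---|---|
| Fixed $k\ge 2$, arbitrary inflation factors | $\rho_k$ | $\rho_k-\varepsilon$ | $k$ |
| $k=2$, fixed integer $\sigma\ge2$ | $\frac1{1-(1-1/\sigma)^\sigma}$ | $\frac1{1-(1-1/\sigma)^\sigma}-\varepsilon$ | $2$ |
| Fixed integer $\sigma\ge2$, large fixed $k$ | $(1+o(1))(1-\frac1\sigma)\frac k2$ | $(1-\frac1\sigma)\frac k2$ | $k$ |
| $k$ in the input, total inflation $n^{O(1)}$ | $O(\log n)$ | $\Omega(\log n)$ | $k$ |

**1.1. Literature review.** The closest work is [8]. We use its model, its recursive sampler, and its comparison of a sample with the optimum. Guarantees linear in $k$ were also obtained by Hayrapetyan, Swamy, and Tardos [10] for Steiner tree, and by Swamy and Shmoys [18] for covering and facility location. Byrka and Srinivasan [2] removed the dependence on $k$ from the ratios for set cover and vertex cover. Byrka and Shin [3] study the related problem of online rounding.

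Several known hardness results rely on features that our instances lack. Those of Ravi and Sinha [17], and of Dhamdhere, Ravi, and Singh [4] for spanning trees, let the relative prices of elements change with the scenario. The #P-hardness result of Dyer and Stougie [6] concerns exact solution with a succinctly described distribution. In our instances all elements have the same price in each stage, and all scenarios are listed. The multistage matroid problem of Gupta, Talwar, and Wieder [9], in which a base is maintained under changing costs, is a different problem.

We borrow several classical ideas. The geometric weights in our algorithm are those of randomized ski rental [12]. The estimate for survival of a critical branching process is Kolmogorov's (see [1]), and the stopping rule in section 5 is the standard one for independent observations [7]. Replacing an element of a polymatroid by many interchangeable matroid elements goes back to Helgason [11]. Decoding short lists of labels is standard in reductions for covering problems, following Lund and Yannakakis [13].

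## 2. Model description

Let $r$ be the rank function of a matroid on $X$, and write $r(S\mid F)=r(S\cup F)-r(F)$. A set $F\subseteq X$ *serves* a client set $S\subseteq X$ if $r(S\mid F)=0$. Every element has cost one.

Information arrives over $k$ stages. We write $u_i$ for the history of signals up to stage $i$. The history $u_1$ is trivial, and $u_k$ determines the client set. The inflation factors $\sigma_2,\dots,\sigma_k\ge1$ are given rationals, and an element bought in stage $i$ costs $\Lambda_i=\sigma_2\cdots\sigma_i$, with $\Lambda_1=1$. A *policy* buys a set $F_u$ at each history $u$, so that $F_{u_1}\cup\dots\cup F_{u_k}$ serves the realized clients. The optimum is

$$Z^*=\min\ \mathbf E\Big[\sum_{i=1}^k\Lambda_i|F_{u_i}|\Big].$$

Our algorithm needs only a rank oracle and the black box of [8], which samples the next signal given any history. Our lower bounds hold for *explicit* instances, in which the scenario tree is listed and the matroid is a gammoid given by a directed graph.

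By NP-hardness within a factor $\gamma$ we mean that it is NP-hard to distinguish $Z^*\le z$ from $Z^*\ge\gamma z$, for a given $z$. In our instances $z\ge 1$ and all costs are polynomially bounded, so the expected cost of an efficient policy can be estimated by simulation. A randomized polynomial-time policy with a constant ratio below $\gamma$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 3. Cost-sharing functions

Matroid spanning is subadditive: if $F$ serves $S$ and $F'$ serves $S'$, then every superset of $F\cup F'$ serves $S\cup S'$. As in [8], let $X/F$ denote the instance in which the elements of $F$ are free. Its optimum for the client set $S$ is $r(S\mid F)$. Let $\mathcal A$ be the algorithm that attains this optimum by greedily choosing elements of $S$.

We use the familiar marginal cost shares. Fix an order on $X$, and for $j\in S$ put

$$\xi(X/F,S,j)=r\big(\{j\}\mid F\cup\{j'\in S:j'<j\}\big).$$

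A set in the last argument of $\xi$ denotes the sum over its members.

**Lemma 3.1.** *The pair $(\mathcal A,\xi)$ satisfies the hypotheses of [8, Theorem 4.3] with $\alpha=\beta=1$.*

*Proof.* The shares of $S$ telescope to $r(S\mid F)$, which gives competitiveness and $\alpha=1$. By submodularity, a client's share cannot increase when clients are added, so $\xi$ is cross-monotone. Hence, for disjoint $S$ and $T$,

$$\xi(X/F,S\cup T,T)\ge r(S\cup T\mid F)-r(S\mid F)=r(T\mid F\cup S).$$

The right-hand side is the total share of $T$ after the solution for $S$ has also been made free. This is 1-superstrictness. ∎

## 4. The sampling theorem

For $i<k$, let $N_i$ be the random integer in $\{\lfloor\sigma_{i+1}\rfloor,\lceil\sigma_{i+1}\rceil\}$ with mean $\sigma_{i+1}$. We define the *sample* $D_u$ of a history $u$ recursively. In stage $k$ it is the client set. In stage $i<k$, a *branch* of $u$ is obtained by drawing a successor $v$ of $u$ and then a sample $D_v$. The set $D_u$ is the union of $N_i$ independent branches, where $N_i$ is drawn afresh in each call.

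The algorithm of [8] serves all the branches, whereas ours serves only some of them. Define

$$q_k=1,\qquad p_i=\frac{q_{i+1}}{\sigma_{i+1}},\qquad q_i=1-\mathbf E\big[(1-p_i)^{N_i}\big]\qquad(i<k).\tag{4.1}$$

Toss $N_i$ coins, each showing heads with probability $p_i$, and condition the whole experiment on at least one head. Let $J_i$ be the number of tosses that precede the last head. With the convention $0^0=1$,

$$\Pr[J_i=j]=\frac1{q_i}\,\mathbf E\big[p_i(1-p_i)^{N_i-1-j}\,;\ N_i>j\big].\tag{4.2}$$

> **Algorithm Sample-and-Stop** (stage $i$, history $u$, earlier purchases $F$).
> 1. If $i<k$, draw $J_i$ from (4.2), and let $D$ be the union of $J_i$ independent branches of $u$. If $i=k$, let $D$ be the realized client set.
> 2. Use $\mathcal A$ to buy $r(D\mid F)$ elements of $D$ that, together with $F$, serve $D$.

**Fig. 4.1.** *Boosted sampling with a random number of branches.*

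**Theorem 4.1.** *For every matroid, Sample-and-Stop has expected cost at most $Z^*/q_1$, and*

$$\frac1{q_1}\le\rho_k,\qquad \frac{k+1}2\le\rho_k\le\frac{k+1}2+\frac{\ln k}6.\tag{4.3}$$

*Its expected running time is polynomial in the input size and $\prod_i\lceil\sigma_i\rceil$. If all inflation factors equal an integer $\sigma\ge2$, then $q_1=1-(1-1/\sigma)^\sigma$ for $k=2$, and $1/q_1=(1+o(1))(1-1/\sigma)k/2$ as $k\to\infty$.*

The proof has two parts. The expected rank of a full sample is a lower bound on $Z^*$, and the expected cost of the algorithm is exactly $1/q_1$ times this lower bound. The first part is the argument of [8, Lemma 4.4].

**Lemma 4.2.** $\mathbf E[r(D_{u_1})]\le Z^*$.

*Proof.* Take the union of the optimal policy's purchases at all histories visited while generating $D_{u_1}$. This union spans $D_{u_1}$. The expected number of visited stage-$i$ histories is $\Lambda_i$. Given the shape of the recursion tree, each of them is distributed as $u_i$. Thus the union has expected size at most $Z^*$. ∎

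**Lemma 4.3.** *If the algorithm reaches a stage-$i$ history $u$ with earlier purchases $F$, then its expected cost in stages $i,\dots,k$ is $(\Lambda_i/q_i)\,\mathbf E[r(D_u\mid F)]$.*

*Proof.* We use backward induction. The case $i=k$ is immediate. For $i<k$, write $p=p_i$, let $D^1,D^2,\dots$ be independent branches of $u$, and put

$$h(j)=\mathbf E[r(D^1\cup\dots\cup D^j\mid F)].$$

Condition on $J_i=j$. Stage $i$ costs $\Lambda_ih(j)$ in expectation. If $v$ is the true successor of $u$, then a fresh sample $D_v$ is another independent branch of $u$. By induction, the later stages therefore have expected cost

$$\frac{\Lambda_{i+1}}{q_{i+1}}\,\mathbf E\big[r(D^{j+1}\mid F\cup D^1\cup\dots\cup D^j)\big]=\frac{\Lambda_i}p\big(h(j+1)-h(j)\big).$$

The total is $(\Lambda_i/p)\big(h(j+1)-(1-p)h(j)\big)$. Averaging with (4.2) gives

$$\frac{\Lambda_i}{q_i}\,\mathbf E\sum_{j=0}^{N_i-1}\Big[(1-p)^{N_i-1-j}h(j+1)-(1-p)^{N_i-j}h(j)\Big]=\frac{\Lambda_i}{q_i}\,\mathbf E[h(N_i)],$$

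since the sum telescopes and $h(0)=0$. Finally, $\mathbf E[h(N_i)]=\mathbf E[r(D_u\mid F)]$. ∎

*Proof of Theorem 4.1.* The two lemmas give the bound $Z^*/q_1$. The sizes of the recursion trees and the bit lengths of the $q_i$ are polynomial in the stated quantities.

For $\sigma\ge 1$ with fractional part $f$ and $p\in[0,1]$, we have $(1-p)^{\lfloor\sigma\rfloor}(1-fp)\le e^{-\sigma p}$. Hence $q_i\ge1-e^{-q_{i+1}}$, and induction gives $q_1\ge1/\rho_k$.

The inequalities $1/y\le\coth y\le1/y+y/3$ for $y>0$ give

$$\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+\frac12+\frac x{12}.$$

Thus $\frac12\le\rho_{j+1}-\rho_j\le\frac12+\frac1{12\rho_j}$. Summing the lower bound, and then substituting the result into the upper bound, proves (4.3).

For a common integer factor $\sigma\ge2$, recursion (4.1) iterates the map $x\mapsto1-(1-x/\sigma)^\sigma$. Its iterates decrease to zero. The map equals $x-\frac12(1-1/\sigma)x^2+O(x^3)$, so the differences between reciprocals of successive iterates tend to $\frac12(1-1/\sigma)$. ∎

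## 5. The hardness theorem

We now show that the guarantee $\rho_k$ cannot be improved.

**Theorem 5.1.** *Fix integers $k,\sigma\ge2$ and $\varepsilon\in(0,1)$. Consider explicit instances of $k$-stage matroid spanning with all inflation factors equal to $\sigma$.*

(i) *The problem is NP-hard to approximate within $(1-\varepsilon)(1-1/\sigma)\rho_k$.*

(ii) *For $k=2$, it is NP-hard to approximate within $(1-\varepsilon)/\big(1-(1-1/\sigma)^\sigma\big)$.*

These statements have content when the factor exceeds one. Taking $\sigma$ large in (i) gives the following.

**Corollary 5.2.** *For every fixed $k\ge2$ and $\varepsilon>0$, there is a constant inflation factor for which $k$-stage matroid spanning is NP-hard to approximate within $\rho_k-\varepsilon$.*

Section 5.1 constructs a family of capacitated trees that is cheap to serve one tree at a time and expensive to serve jointly. Section 5.2 combines it with label cover. Throughout, we use the parameters

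$$\kappa=1-\frac1\sigma,\qquad \eta=\frac1{\lceil12k/\varepsilon\rceil},\qquad B=\sigma\big(1+\lceil2/\varepsilon\rceil\big),\qquad\theta=\frac\sigma{B-\sigma}\le\frac\varepsilon2.$$

**5.1. Trees with random capacities.** Let $T$ be the complete $B$-ary tree with levels $1,\dots,k$, directed towards the root. Given capacities on all its nodes, the *flow* of a set $L$ of leaves is the maximum flow from $L$ to the root, with unlimited supply at $L$. A *stopping set* is a set $A$ of nodes that contains exactly one node, denoted $A(\ell)$, of the path from the root to each leaf $\ell$.

Let $\ell\in L$, and let $u_1,\dots,u_k=\ell$ be the path to $\ell$. For $0\le i<k$, let $L_i$ be the set of leaves of $L$ outside the subtree of $u_{i+1}$, and put $L_k=L$. Thus $\emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_k$. For a function $g$ on sets of leaves, define

$$C_g(L,\ell)=\sum_{i=1}^k\sigma^{i-1}\big(g(L_i)-g(L_{i-1})\big).\tag{5.1}$$

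Informally, this is the cost of serving $L$ as early as possible without ever guessing the next signal.

**Definition 5.3 (gadget).** *An $(a,b)$-gadget consists of nonnegative integer capacity functions $c_1,\dots,c_M$ on $T$ and a positive integer $W$ divisible by $1/\eta$. Writing $G(L)$ for the sum of the $M$ flows of $L$, we require:*

G1. *$C_G(L,\ell)\ge aW$ whenever $\ell\in L$.*

G2. *There are stopping sets $A_1,\dots,A_M$ such that, for a uniformly random leaf $\ell$,*

$$\mathbf E\sum_{m=1}^M\sigma^{\operatorname{level}(A_m(\ell))-1}\,c_m(A_m(\ell))\le bW.$$

We first construct a continuous version. Give each node $u$ of level $i$ the capacity $c(u)=\sigma^{1-i}t_u$, where the $t_u$ are independent exponential variables of mean one. Let $g(L)$ be the expected flow of $L$.

**Lemma 5.4.** *$C_g(L,\ell)\ge\kappa$ whenever $\ell\in L$.*

*Proof.* Condition on all capacities off the path $u_1,\dots,u_k$. For $i<k$, let $x_i$ be the maximum flow that $L$ can deliver to $u_i$ through its children other than $u_{i+1}$, disregarding the capacity of $u_i$. These numbers are now fixed. Put $P_0=0$, $P_i=x_1+\dots+x_i$ for $i<k$, and $P_k=\infty$. Define

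$$\Theta=\min_{1\le j\le k}\big(P_{j-1}+c(u_j)\big).$$

For $1\le i<k$, the flow of $L_i$ is

$$\min\Big(c(u_1),\ x_1+\min\big(c(u_2),\ x_2+\dots+\min(c(u_i),x_i)\big)\Big)=\min(P_i,\Theta).$$

The terms with $j>i$ in $\Theta$ do not affect this identity, since they are at least $P_i$. In the same way, the flow of $L_k$ is $\Theta=\min(P_k,\Theta)$.

Let $H(s)=\Pr[\Theta>s]$. The conditional expectation of the difference between the flows of $L_i$ and $L_{i-1}$ is $\int_{P_{i-1}}^{P_i}H(s)\,ds$. By independence,

$$H(s)=\exp\Big(-\sum_{j=1}^k\sigma^{j-1}\max(0,s-P_{j-1})\Big).$$

For $P_{i-1}<s<P_i$, we therefore have

$$-H'(s)=(1+\sigma+\dots+\sigma^{i-1})H(s)\le\sigma^{i-1}H(s)/\kappa.$$

It follows that

$$\sum_{i=1}^k\sigma^{i-1}\int_{P_{i-1}}^{P_i}H(s)\,ds\ \ge\ \kappa\int_0^\infty-H'(s)\,ds=\kappa.$$

Averaging over the conditioned capacities proves the lemma. ∎

**Lemma 5.5.** *There is a stopping set $A$, depending on $(t_u)$, such that $\mathbf E[t_{A(\ell)}]=1/\rho_k$ for every leaf $\ell$.*

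*Proof.* Descend from the root. At a node $u$ of level $i<k$, stop if $t_u\le1/\rho_{k-i}$. At a leaf, always stop. We claim that on a fixed path, given that level $i$ is reached, the expected value at the stopping node is $1/\rho_{k-i+1}$. This holds for $i=k$. The inductive step follows from $\mathbf E[\min(t_u,x)]=1-e^{-x}$ and (1.1). ∎

We now pass to finitely many integer capacity functions.

**Lemma 5.6.** *There is a $(\kappa-\eta,\ 1/\rho_k+\eta)$-gadget in which $M$, $W$, and all capacities are polynomial in $B^k/\eta$. A randomized algorithm constructs one with probability at least $0.9$, in time polynomial in $B^k/\eta$.*

*Proof.* Set

$$\zeta=\eta\sigma^{-k},\qquad K=4B^k/\zeta,\qquad M=2K^2(B^k+5)/\zeta^2,\qquad W=MK\sigma^{k-1}.$$

Round each $t_u$ down to $\hat t_u=\min(\lfloor Kt_u\rfloor/K,\,K)$. Then $\mathbf E[t_u-\hat t_u]\le1/K+e^{-K}\le2/K$. A maximum flow is 1-Lipschitz in each capacity, and $T$ has at most $B^k$ nodes. Rounding therefore changes each expected flow by at most $\zeta/2$.

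Take $M$ independent copies $(t_{m,u})$ of the exponential variables, and let $A_m$ be their stopping sets from Lemma 5.5. For $u$ of level $i$, put $c_m(u)=K\sigma^{k-i}\hat t_{m,u}$, which is an integer.

Now $G(L)/W$ is the average of $M$ independent variables in $[0,K]$, whose mean is within $\zeta/2$ of $g(L)$. The left-hand side of G2, divided by $W$, is also an average of $M$ independent variables in $[0,K]$, with mean at most $1/\rho_k$. By Hoeffding's inequality, any one of these averages differs from its mean by more than $\zeta/2$ with probability at most

$$2\exp\big(-M\zeta^2/(2K^2)\big)=2\exp(-B^k-5).$$

There are at most $2^{B^k}$ averages. So with probability at least $0.98$, property G2 holds and $|G(L)/W-g(L)|\le\zeta$ for all $L$.

After collecting terms in (5.1), the coefficients of $g(L_1),\dots,g(L_k)$ have absolute values summing to less than $2\sigma^{k-1}\le\sigma^k$. Lemma 5.4 thus gives $C_G(L,\ell)/W\ge\kappa-\sigma^k\zeta=\kappa-\eta$.

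The algorithm needs only the rounded variables. Each takes $K^2+1$ values, and they can be jointly sampled within total variation distance $0.01$ in the stated time. ∎

For two stages, geometric capacities give a sharper gadget.

**Lemma 5.7.** *For $k=2$, there is a $(1,\,1-\kappa^\sigma)$-gadget.*

*Proof.* Let $M=\sigma^B/\eta$ and $W=M\sigma$. Give every leaf capacity one. Choose root capacities in $\{1,\dots,B\}$ so that exactly $M\kappa^j$ of them exceed $j$, for $0\le j<B$. Then

$$G(L)=M\sum_{j<|L|}\kappa^j=W(1-\kappa^{|L|}).$$

If $|L|=j+1$, then $C_G(L,\ell)/W=1-\kappa^j+\sigma(\kappa^j-\kappa^{j+1})=1$. For G2, stop at the root if its capacity is at most $\sigma$, and at the leaves otherwise. This costs $M\sum_{j<\sigma}\kappa^j=W(1-\kappa^\sigma)$. ∎

**5.2. The reduction.** A *label cover* instance consists of a bipartite multigraph $(V,E)$, an alphabet $\Sigma$, and a set $\pi_e\subseteq\Sigma^2$ of permitted pairs for each edge $e$. Its *value* is the largest fraction of edges that receive a permitted pair under a labeling $V\to\Sigma$.

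**Theorem 5.8** (Dinur and Steurer [5, Corollary 1.4 of the arXiv version]). *For every constant $c>0$, it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $(\log n)^{-c}$. Here $n$ is the size of the instance, and $|\Sigma|\le n$.*

Edge weights, if present, can be rounded to multiplicities at the expense of a factor of two in the value. We therefore use unweighted instances.

Fix an $(a,b)$-gadget with $0<a\le1$ and a label cover instance. We build a directed network with vertex capacities.

**The trees and label sinks.** For every $e\in E$ and $m\le M$, take a separate copy $T_{e,m}$ of $T$, with capacities $c_m$. Its root is a sink. For every $x\in V$ and $\lambda\in\Sigma$, add a *label sink* $(x,\lambda)$ of capacity $\eta W\deg(x)$.

**The sources.** Let $R$ be one more than the total capacity of all sinks. A *bundle* is a set of $R$ new vertices of capacity one, with no incoming arcs and with the same out-neighbors. We add three kinds.

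- For each $e\in E$ and each leaf $\ell$, the *demand bundle* $[e,\ell]$ points to the copies of $\ell$ in $T_{e,1},\dots,T_{e,M}$.
- For each label sink, a *label bundle* points to that sink alone.
- For each $e=(x,y)$, each $(\lambda,\mu)\in\pi_e$, each $m$, and each node $u$ of $T$, the *key bundle* $[e,\lambda,\mu,m,u]$ points to $(x,\lambda)$, to $(y,\mu)$, and to the copy of $u$ in $T_{e,m}$.

**The matroid.** The ground set $X$ is the union of the bundles, and $r(F)$ is the maximum flow from $F$ to the sinks. Replacing each vertex of capacity $c$ by $c$ parallel copies makes $r(F)$ the maximum number of vertex-disjoint paths from $F$ to the sinks. Hence $r$ is the rank function of a gammoid [15, 16].

**The scenarios.** The scenario tree is $T$, and each signal selects a uniformly random child. At leaf $\ell$, the clients are all elements of the bundles $[e,\ell]$, $e\in E$.

For a family $Y$ of bundles, let $X_Y$ be its union. Let $\Gamma(Y)$ be the minimum capacity of a set of nonsource vertices that meets every path from $X_Y$ to a sink. Elements of a bundle have the same out-neighbors, so the max-flow min-cut theorem gives

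$$r(F)=\min_Y\big(\Gamma(Y)+|F\setminus X_Y|\big).\tag{5.2}$$

Since $\Gamma$ is monotone and less than $R$, it follows that $r(X_Y)=\Gamma(Y)$.

**Lemma 5.9 (completeness).** *If the label cover instance has value $1$, then $Z^*\le(b+2\eta)W|E|$.*

*Proof.* Let $\psi$ be a labeling that satisfies all edges. To *acquire* a bundle means to buy a minimal subset of it that, together with earlier purchases, spans it. The number of elements bought is the increase in $\Gamma$ of the acquired family.

Begin stage 1 by acquiring the label bundle of $(x,\psi(x))$ for every $x$. This costs $\sum_x\eta W\deg(x)=2\eta W|E|$. On reaching a node $u$, including the root, acquire $[e,\psi(x),\psi(y),m,u]$ for every edge $e=(x,y)$ and every $m$ with $u\in A_m$.

Every cut for the family acquired so far already contains both label sinks of such a key. Adding the copy of $u$ in $T_{e,m}$ gives a cut for the enlarged family. The key therefore requires at most $c_m(u)$ elements. By G2, the expected cost of all keys is at most $bW|E|$.

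Suppose the process ends at $\ell$. In each $T_{e,m}$, every cut for the acquired family meets the path from $A_m(\ell)$ to the root. It therefore meets the path from $\ell$ to the root. Adding the bundles $[e,\ell]$ does not increase $\Gamma$, so the clients are served. ∎

An arbitrary policy need not acquire whole bundles, and can scatter its purchases among many of them. The next lemma recovers a family of bundles that it has paid for in full.

**Lemma 5.10.** *If $F$ is independent and spans $X_Q$ for a family $Q$ of bundles, then there is a family $Y\supseteq Q$ with $|F\cap X_Y|=\Gamma(Y)$.*

*Proof.* Let $Y$ attain the minimum in (5.2) for $F\cup X_Q$. The minimum is $r(F\cup X_Q)=|F|<R$, so $Y$ contains every bundle of $Q$. Hence $|F|=\Gamma(Y)+|F\setminus X_Y|$. ∎

**Lemma 5.11 (soundness).** *If the label cover instance has value at most $\eta^5/2$, then*

$$Z^*\ge\frac{1-\eta}{1+\theta}\,aW|E|.$$

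*Proof.* Take an optimal policy $(F_u)$. Omitting a purchase that is spanned by preceding purchases changes no span, so we may assume that the purchases along each path are distinct and form an independent set.

Fix a leaf $\ell$ with path $u_1,\dots,u_k$. Let $F^i=F_{u_1}\cup\dots\cup F_{u_i}$, and let $\operatorname{cost}(\ell)$ be the cost incurred on this path. For $i<k$, let $w_{e,i}$ count the elements of $F^i$ that lie in demand bundles $[e,\ell']$ with $\ell'$ in the subtree of $u_{i+1}$. These purchases anticipated the next signal correctly. Put

$$w(\ell)=\sum_{e\in E}\sum_{i<k}\sigma^iw_{e,i}.$$

We will prove that

$$\mathbf E[w(\ell)]\le\theta Z^*\qquad\text{and}\qquad\operatorname{cost}(\ell)+w(\ell)\ge(1-\eta)aW|E|\ \text{ for every }\ell.\tag{5.3}$$

Together these imply the lemma.

*Anticipation is rare.* Consider an element of $[e,\ell']$ bought at a node $u$ of level $j$. Given that $u$ is reached, and for $j\le i<k$, the probability that $\ell'$ lies in the subtree of $u_{i+1}$ is at most $B^{-(i+1-j)}$. The conditional expected contribution of this element to $w$ is therefore at most

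$$\sum_{i\ge j}\sigma^iB^{-(i+1-j)}=\theta\sigma^{j-1},$$

which is $\theta$ times its price. Summing over purchases proves the first part of (5.3).

*Splitting the purchases.* Apply Lemma 5.10 to $F^k$ and $Q=\{[e,\ell]:e\in E\}$, obtaining $Y$. Call an edge *open* if $Y$ contains one of its key bundles, and *closed* otherwise. For closed $e$, let $Y_e$ consist of its demand bundles in $Y$. Let $Y'$ consist of all remaining bundles of $Y$.

These parts of $Y$ reach pairwise disjoint sets of vertices, so

$$\Gamma(Y)=\Gamma(Y')+\sum_{e\text{ closed}}\Gamma(Y_e).$$

By independence, the number of elements of $F^k$ in each part is at most the $\Gamma$-value of that part. Equality holds for the sum, and hence for every part.

*Closed edges.* Fix a closed edge $e$, and let $L=\{\ell':[e,\ell']\in Y\}$. Then $\ell\in L$ and $\Gamma(Y_e)=G(L)$. Put $y_i=|F^i\cap X_{Y_e}|$ and $y_0=0$. We have just shown that $y_k=G(L_k)$. For $i<k$, the bundles $[e,\ell']$ with $\ell'\in L_i$ have joint rank $G(L_i)$, so independence gives $y_i\le G(L_i)+w_{e,i}$. The purchases in $X_{Y_e}$ therefore cost

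$$\begin{aligned}\sum_{i=1}^k\sigma^{i-1}(y_i-y_{i-1})&=\sigma^{k-1}y_k-\sum_{i<k}(\sigma^i-\sigma^{i-1})y_i\\&\ge C_G(L,\ell)-\sum_{i<k}\sigma^iw_{e,i}\ \ge\ aW-\sum_{i<k}\sigma^iw_{e,i}.\end{aligned}$$

The last step uses G1. That property holds for every $L$ containing $\ell$, so it does not matter that $Y$ depends on $\ell$. If at most $\eta|E|$ edges are open, summing over the closed edges proves the second part of (5.3).

*Open edges.* Suppose that more than $\eta|E|$ edges are open. For $x\in V$, let $I_x$ be the set of labels $\lambda$ such that some key in $Y$ points to $(x,\lambda)$. Every cut for $Y'$ contains all these sinks. All prices are at least one, so

$$\operatorname{cost}(\ell)\ge|F^k\cap X_{Y'}|=\Gamma(Y')\ge\eta W\sum_{(x,y)\in E}\big(|I_x|+|I_y|\big).$$

We claim that the last sum is at least $|E|/\eta$. Otherwise, fewer than $\eta|E|/2$ edges have $|I_x|+|I_y|>2/\eta^2$. More than $\eta|E|/2$ open edges then have $|I_x||I_y|\le\eta^{-4}$, and each of them has a permitted pair in $I_x\times I_y$. Label every vertex independently and uniformly from its list, and arbitrarily if the list is empty. The expected fraction of satisfied edges exceeds $\eta^5/2$, a contradiction.

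Thus $\operatorname{cost}(\ell)\ge W|E|$. Since $a\le1$, this completes the proof of (5.3). ∎

*Proof of Theorem 5.1.* For fixed $k$, $\sigma$, and $\varepsilon$, a gadget is a fixed finite object that can be built into the reduction. The reduction is then deterministic and runs in polynomial time. Theorem 5.8 and Lemmas 5.9 and 5.11 give NP-hardness within

$$\frac{(1-\eta)a}{(1+\theta)(b+2\eta)}.\tag{5.4}$$

For (i), use Lemma 5.6. Since $\kappa\ge1/2$ and $\rho_k\le k$, the quantity (5.4) is at least

$$\kappa\rho_k\,\frac{(1-\eta)(1-2\eta)}{(1+\theta)(1+3\eta k)}\ge\kappa\rho_k(1-\theta-6\eta k)\ge(1-\varepsilon)\kappa\rho_k.$$

For (ii), use Lemma 5.7. Here $a=1$ and $b=1-\kappa^\sigma\ge1/2$, so (5.4) is at least $(1-\theta-5\eta)/b\ge(1-\varepsilon)/b$. ∎

A matrix representing a given gammoid over a sufficiently large finite field can be found in randomized polynomial time [14]. Under randomized reductions, Theorem 5.1 therefore also holds for the linear measurement problem of the introduction over such fields.

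## 6. Extension: A growing number of stages

The branching factor $B$ does not depend on $k$. This lets us keep the hardness linear in $k$ for logarithmically many stages, even if prices only double from one stage to the next.

**Theorem 6.1.** *Let $k$ be part of the input, and let $n$ denote the input size. There is a constant $c_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, explicit instances with all inflation factors equal to $2$ and $\Lambda_k\le n$ admit no polynomial-time $(c_0\log n)$-approximation. On the other hand, instances with $\Lambda_k\le n^{O(1)}$ admit a randomized $O(\log n)$-approximation in expected polynomial time.*

*Proof.* Start from a label cover instance of size $s$, and take $\sigma=2$, $\varepsilon=1/2$, and $k=\lceil\log_2s\rceil$. Then $B=10$ and $\eta=1/(24k)$. For large $s$, Theorem 5.8 with $c=6$ provides soundness at most $\eta^5/2$. Since $B^k/\eta=s^{O(1)}$, Lemma 5.6 constructs a gadget in randomized polynomial time, and the resulting instance has size $n=s^{O(1)}$. Its total inflation $2^{k-1}$ is at most the number of leaves. The calculation following (5.4) gives a gap of at least $\rho_k/4\ge k/8=\Omega(\log n)$.

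For the upper bound, group the stages by the value of $\lfloor\log_2\Lambda_i\rfloor$. Postponing each purchase to the last stage of its group at most doubles its price, and leaves at most $1+\log_2\Lambda_k$ stages. Apply Theorem 4.1 to these stages, conditionally on the history at the first of them. The product of their rounded-up inflation factors is at most $\Lambda_k^2$, so the expected running time is polynomial. ∎

## 7. Conclusion

For unit-cost matroid spanning, the factor $k$ of boosted sampling can be reduced to $\rho_k\sim k/2$, and no further unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The remaining loss persists when the deterministic problem is trivial, its cost shares are ideal, and the distribution is completely known.

Our lower bounds concern gammoids. They do not give hardness for Steiner tree or facility location, and we do not know the threshold for graphic or binary matroids. For a fixed integer inflation factor and $k\ge3$, our bounds agree only in their leading term as $k$ grows. It would be interesting to know whether the ratio $1/q_1$ from (4.1) is the exact threshold in that case as well.

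## References

[1] K. B. Athreya and P. E. Ney, *Branching Processes*, Springer, 1972.

[2] J. Byrka and A. Srinivasan, *Approximation algorithms for stochastic and risk-averse optimization*, SIAM J. Discrete Math., 32 (2018), pp. 44–63.

[3] J. Byrka and Y. Shin, *Online rounding schemes for edge cover*, arXiv:2507.13159.

[4] K. Dhamdhere, R. Ravi, and M. Singh, *On two-stage stochastic minimum spanning trees*, in Proc. IPCO, 2005.

[5] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proc. STOC, 2014; arXiv:1305.1979.

[6] M. Dyer and L. Stougie, *Computational complexity of stochastic programming problems*, Math. Program., 106 (2006), pp. 423–432.

[7] J. P. Gilbert and F. Mosteller, *Recognizing the maximum of a sequence*, J. Amer. Statist. Assoc., 61 (1966), pp. 35–73.

[8] A. Gupta, M. Pál, R. Ravi, and A. Sinha, *Sampling and cost-sharing: Approximation algorithms for stochastic optimization problems*, SIAM J. Comput., 40 (2011), pp. 1361–1401.

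[9] A. Gupta, K. Talwar, and U. Wieder, *Changing bases: Multistage optimization for matroids and matchings*, in Proc. ICALP, 2014; arXiv:1404.3768.

[10] A. Hayrapetyan, C. Swamy, and É. Tardos, *Network design for information networks*, in Proc. SODA, 2005, pp. 933–942.

[11] T. Helgason, *Aspects of the theory of hypermatroids*, in Hypergraph Seminar, Lecture Notes in Math. 411, Springer, 1974.

[12] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, *Competitive randomized algorithms for nonuniform problems*, Algorithmica, 11 (1994), pp. 542–571.

[13] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM, 41 (1994), pp. 960–981.

[14] D. Marx, *A parameterized view on matroid optimization problems*, Theoret. Comput. Sci., 410 (2009), pp. 4471–4479.

[15] J. H. Mason, *On a class of matroids arising from paths in graphs*, Proc. London Math. Soc., 25 (1972), pp. 55–74.

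[16] H. Perfect, *Applications of Menger's graph theorem*, J. Math. Anal. Appl., 22 (1968), pp. 96–111.

[17] R. Ravi and A. Sinha, *Hedging uncertainty: Approximation algorithms for stochastic optimization problems*, Math. Program., 108 (2006), pp. 97–114.

[18] C. Swamy and D. B. Shmoys, *Sampling-based approximation algorithms for multistage stochastic optimization*, SIAM J. Comput., 41 (2012), pp. 975–1004.
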